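# Calmness of the optimal value and the size of linear formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The calmness moduli of the optimal value of a linear program under canonical perturbations depend on how the program is written. This paper asks how small they can be made by rewriting it with at most $m$ inequalities. Auxiliary variables and any norm on the decision space are allowed, the constraint vectors must have dual norm at most one, and the worst case is taken over the objectives that vary by at most one on the feasible polytope. For the unit ball of $\ell_1^n$ the least modulus is $(2+o(1))\sqrt{n/\log_2(m/n)}$, provided that $m/n\to\infty$ and $\log m=o(n)$. Among the polytopes of extension complexity at most $r\le m$, the largest value of the least modulus has order $\sqrt{1+r/\log(2m/r)}$ from below, but order $\sqrt r$ from above, however large $m$ is. For the quadratic assignment polytope of large order $n$, every formulation with at most $2^{n^2/200}$ inequalities has modulus at least $2^n$, although $n!$ inequalities suffice to formulate the problem and the facet description admits modulus at most $2n^2$.

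**Keywords.** Calmness, optimal value, linear programming, extended formulations, nonnegative factorizations

**Mathematics Subject Classification:** 90C31, 90C05, 90C57, 52B12

## 1 Introduction

Let $P\subset\mathbb R^n$ be a polytope with more than one point. We are interested in minimizing $c'x$ over $P$, where $c$ ranges over the set of normalized objectives
$$C_P:=\Big\{c\in\mathbb R^n \;\Big|\; \max_{x\in P}c'x-\min_{x\in P}c'x\le 1\Big\}.$$
There are many ways of writing this task as a linear program
$$\begin{array}{lll}\pi: & \text{minimize} & g'z\\ & \text{subject to} & a_t'z\le b_t,\quad t\in T:=\{1,\dots,m\}.\end{array}\tag{1}$$
A *formulation* $\Phi$ of $P$, of *size* $m$, consists of:

- a norm $\|\cdot\|$ on some space $\mathbb R^N$;
- a system $\{a_t'z\le\overline b_t,\ t\in T\}$, with solution set $Q$, whose rows satisfy $\|a_t\|_*\le1$ in the dual norm;
- an affine map $z\mapsto Lz+p$ sending $Q$ onto $P$.

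The polyhedron $Q$ may be unbounded, and it need not have a Slater point. The objective $c$ is represented by the problem $\pi_c:=(L'c,\overline b)$, whose optimal value is $\min_Pc'x-c'p$.

We keep the rows $a_t$ fixed and perturb $\pi\equiv(g,b)$, measuring perturbations by $\max\{\|g\|_*,\|b\|_\infty\}$. Let $\vartheta$ be the optimal value of (1), and let $\vartheta^R$ be its restriction to the solvable problems. Its *calmness moduli from below* and *from above* at a solvable $\overline\pi$ are
$$\underline{\mathrm{clm}}\,\vartheta^R(\overline\pi)=\limsup_{\pi\to\overline\pi}\frac{\vartheta(\overline\pi)-\vartheta(\pi)}{\|\pi-\overline\pi\|},\qquad \overline{\mathrm{clm}}\,\vartheta^R(\overline\pi)=\limsup_{\pi\to\overline\pi}\frac{\vartheta(\pi)-\vartheta(\overline\pi)}{\|\pi-\overline\pi\|},$$
where $\pi$ is solvable and $0/0:=0$. Gisbert, Cánovas, Parra and Toledo [9] showed that both are finite. They expressed or bounded each of them by the norm of a dual solution plus the norm of a primal solution.

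These norms depend on $\Phi$, and not only on $P$. So it is natural to ask *how much of the sensitivity can be removed by reformulating, and how many inequalities this costs.* Put
$$\mu^-(\Phi):=\sup_{c\in C_P}\underline{\mathrm{clm}}\,\vartheta^R(\pi_c),\qquad \mu^+(\Phi):=\sup_{c\in C_P}\overline{\mathrm{clm}}\,\vartheta^R(\pi_c),$$
and $\mu(\Phi):=\max\{\mu^-(\Phi),\mu^+(\Phi)\}$. We denote by
$$\mu_m^-(P),\qquad \mu_m^+(P),\qquad \mu_m(P)\tag{2}$$
the infima of these quantities over all formulations of $P$ of size at most $m$, with $\inf\emptyset:=+\infty$.

**Remark 1** The rows have to be normalized, since multiplying all constraints by a large number shrinks the dual solutions for free. Even then, replacing $(\overline b,L)$ with $(\tau\overline b,L/\tau)$ divides the dual solutions by $\tau$ and multiplies the primal ones by $\tau$. Hence the sensitivity to $b$ alone, or to $g$ alone, can be scaled away. The question becomes meaningful when both are perturbed together, as in [9]. Our lower bounds hold for every norm and every scaling, while the upper bounds use the freedom to choose them.

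The main results are the following. Theorem 2 characterizes $\mu_m^-(P)$, up to a factor 2 in the value and in the size, by bounded nonnegative factorizations. Theorem 4 finds the order of all three quantities (2) for the $\ell_1$-ball and every $m\ge2n$. It also finds the asymptotic constant of $\mu_m^-$ and $\mu_m$ when $m/n\to\infty$ and $\log m=o(n)$. Corollary 1 settles the worst case among polytopes of given extension complexity, where the two one-sided moduli behave differently. Theorem 5 treats quadratic 0-1 problems whose feasible sets all have the same cardinality. It shows that a small modulus may require far more inequalities than the polytope has vertices.

Let us place these results in the literature. The moduli in [9], like the Lipschitz moduli computed later in [5, 10], refer to one given system. So do Renegar's estimates [15] in terms of the distance to infeasibility. The product of the primal and dual norms also governs the running time of multiplicative weights solvers. In that setting, van Apeldoorn, Gilyén, Gribling and de Wolf [1] observed that the two norms can be traded against each other, as in Remark 1. They bounded the product from below for programs whose nearly optimal dual solutions are all dense.

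Minimizing over all formulations is the subject of extension complexity, founded on the factorization theorem of Yannakakis [18]; Theorem 2 is a metric version of that theorem. Rothvoß [16] showed that the factors can be normalized without increasing the size (see also [3, 4]), and Theorem 3(i) is a simple result of this kind. Lower bounds on extension complexity, such as [8], [12], or the bound $2^{\Omega(n)}$ for quadratic assignment in [2], never exceed the number of vertices. They give no information on the formulations that do exist.

The closest antecedent known to us is due to Faenza, Fiorini, Grappe and Tiwary [6]. They identify formulations with randomized protocols, and prove by reduction from set disjointness that small variance forces large size for the spanning tree and perfect matching polytopes. A factorization of weight $K$, in the sense of Section 3, gives a protocol with outputs in $[0,K]$. A reduction of that type can bound $K$ from below by at most the order of the logarithm of the number of vertices, since one party can simply name its vertex. In the examples of Corollary 2 our bound is the number of vertices raised to the power $1-o(1)$. We are not aware of any earlier study of the quantities (2).

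Section 2 recalls the results of [9] and adapts them to formulations. Section 3 contains the factorization theorem and the general bounds. Sections 4 and 5 deal with the $\ell_1$-ball and with quadratic 0-1 problems. Section 6 collects the results in Table 1 and draws a consequence for the distance to infeasibility.

## 2 Preliminaries

Logarithms are to base 2, and $\asymp$ means equality up to absolute positive constant factors. The vertex set of $P$ is denoted by $V$. The *extension complexity* $\mathrm{xc}(P)$ is the least number of facets of a polytope having $P$ as an affine image. Since $P$ is an image of a simplex, $\mathrm{xc}(P)\le|V|$.

### 2.1 Calmness moduli of a fixed program

Let $\mathcal F^{op}(\pi)$ be the optimal set of (1). Let $\Lambda^{op}(\pi)$ be that of the dual problem, which maximizes $-b'\lambda$ subject to $\sum_t\lambda_ta_t=-g$ and $\lambda\ge0$. For solvable $\pi$ put
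$$k^-(\pi):=\min\{\|\lambda\|_1\mid\lambda\in\Lambda^{op}(\pi)\}.$$
We write $1_S$ for the indicator vector of $S\subset T$.

**Theorem 1** (See [9, Theorems 3–7, formula (15) and Section 5]) *Let $\overline\pi=(\overline g,\overline b)$ be solvable.*

*(i) For small $\varepsilon>0$, $\vartheta(\overline g,\overline b+\varepsilon1_T)=\vartheta(\overline\pi)-\varepsilon k^-(\overline\pi)$. Every point of $\mathcal F^{op}(\overline\pi)$ is the limit, as $\varepsilon\downarrow0$, of points of $\mathcal F^{op}(\overline g,\overline b+\varepsilon1_T)$.*

*(ii) The modulus $\overline{\mathrm{clm}}\,\vartheta^R(\overline\pi)$ equals $d(0,\mathcal F^{op}(\overline\pi))$ plus the calmness modulus from above of $\vartheta^R(\overline g,\cdot)$ at $\overline b$. The latter is at most $\sup\{\|\lambda\|_1\mid\lambda\in\Lambda^{op}(\overline\pi)\}$.*

*(iii) If $\mathcal F^{op}(\overline\pi)$ is bounded, then $\underline{\mathrm{clm}}\,\vartheta^R(\overline\pi)=k^-(\overline\pi)+\max\{\|z\|\mid z\in\mathcal F^{op}(\overline\pi)\}$.*

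### 2.2 Estimates for a formulation

Fix a formulation $\Phi$ of $P$ and consider the slack functions
$$s_c(x):=c'x-\min_{y\in P}c'y,\qquad \sigma_t(z):=\overline b_t-a_t'z.$$
Comparing linear and constant terms, a vector $\lambda\ge0$ belongs to $\Lambda^{op}(\pi_c)$ if and only if
$$s_c(Lz+p)=\sum_{t\in T}\lambda_t\sigma_t(z)\quad\text{for all }z\in\mathbb R^N.\tag{3}$$

Let $R$ be the linear span of the recession cone of $Q$, and let $d_R(z):=d(z,R)$. This is a seminorm bounded by $\|z\|$. Let $T_1$ be the set of indices $t$ for which $\sigma_t$ does not vanish identically on $Q$. For each $v\in V$, choose $z_v\in Q$ of least norm subject to $Lz_v+p=v$, and set
$$M_t:=\max_{v\in V}\sigma_t(z_v).$$

**Lemma 1** *Let $c\in C_P$ and $\lambda\in\Lambda^{op}(\pi_c)$. Then:*

*(i) if $\lambda_t>0$, then $|a_t'z|\le d_R(z)$ for all $z\in\mathbb R^N$;*

*(ii) $\underline{\mathrm{clm}}\,\vartheta^R(\pi_c)\ge k^-(\pi_c)+d_R(z)$ for all $z\in\mathcal F^{op}(\pi_c)$;*

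*(iii) $\overline{\mathrm{clm}}\,\vartheta^R(\pi_c)\ge\sum_{t\in T_1}\lambda_t+d(0,\mathcal F^{op}(\pi_c))$.*

**Proof.** (i) Let $y$ be a recession direction of $Q$. Since $P$ is bounded, $Ly=0$. Thus $\sum_t\lambda_ta_t'y=0$, and all the terms are nonpositive. So $a_t$ vanishes on $R$ whenever $\lambda_t>0$, and the claim follows from $\|a_t\|_*\le1$.

(ii) By the Hahn–Banach theorem there is $u$ vanishing on $R$ with $\|u\|_*\le1$ and $u'z=d_R(z)$. The problem
$$\pi^\varepsilon:=(L'c-\varepsilon u,\ \overline b+\varepsilon1_T)$$
is at distance $\varepsilon$ from $\pi_c$. It is solvable, because it is feasible and its objective vanishes on the recession cone. By Theorem 1(i), take $z^\varepsilon\in\mathcal F^{op}(L'c,\overline b+\varepsilon1_T)$ converging to $z$. For small $\varepsilon$,
$$\vartheta(\pi^\varepsilon)\le\vartheta(\pi_c)-\varepsilon k^-(\pi_c)-\varepsilon u'z^\varepsilon,$$
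which gives the inequality.

(iii) Some point of $Q$ has positive slack for all $t\in T_1$. Hence the right-hand side $\overline b-\varepsilon1_{T_1}$ is consistent for small $\varepsilon$. By weak duality,
$$\vartheta(L'c,\overline b-\varepsilon1_{T_1})\ge\vartheta(\pi_c)+\varepsilon\sum_{t\in T_1}\lambda_t.$$
Now apply Theorem 1(ii). ■

**Lemma 2** *Let $c\in C_P$ and $\lambda\in\Lambda^{op}(\pi_c)$. Then $\sum_t\lambda_tM_t\le\mu^+(\Phi)^2$. If $\|\lambda\|_1=k^-(\pi_c)$, then also $\sum_t\lambda_tM_t\le\mu^-(\Phi)^2$.*

**Proof.** Let $\mu$ stand for $\mu^+(\Phi)$ or $\mu^-(\Phi)$, according to the case, and assume that it is finite. Each vertex $v$ is the unique minimizer of some objective in $C_P$. Applying Lemma 1 to that objective gives $d_R(z_v)\le\mu$.

Let $z$ be a least norm point of $\mathcal F^{op}(\pi_c)$, and put $\kappa:=\sum_{t\in T_1}\lambda_t$. Lemma 1 gives $\kappa+d_R(z)\le\mu$. If $\lambda_t>0$, then $\sigma_t(z)=0$, and so
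$$\sigma_t(z_v)=a_t'(z-z_v)\le d_R(z)+d_R(z_v)\le2\mu-\kappa\quad\text{for all }v\in V.$$
Since $M_t=0$ outside $T_1$, we obtain $\sum_t\lambda_tM_t\le\kappa(2\mu-\kappa)\le\mu^2$. ■

The next two lemmas provide all our upper bounds.

**Lemma 3** *Let $\Phi$ have size at most $m$, let $\rho,\kappa>0$, and assume that $\|z\|\le\rho$ on $Q$.*

*(i) If $k^-(\pi_c)\le\kappa$ for all $c\in C_P$, then $\mu_m^-(P)\le2\sqrt{\kappa\rho}$.*

*(ii) If $\|\lambda\|_1\le\kappa$ for all $c\in C_P$ and all $\lambda\in\Lambda^{op}(\pi_c)$, then $\mu_m(P)\le2\sqrt{\kappa\rho}$.*

**Proof.** Replace $(\overline b,L)$ with $(\tau\overline b,L/\tau)$. By Theorem 1, the moduli in question become at most $\kappa/\tau+\tau\rho$. Take $\tau=\sqrt{\kappa/\rho}$. ■

**Lemma 4** *Let $Q\subset\mathbb R^N$ be a polytope with $0\in\mathrm{int}\,Q$, defined by $m$ inequalities with nonzero rows, and let $LQ+p=P$. Assume that $-Q\subset\alpha Q$ for some $\alpha\ge1$, and that $s_c(p)\le\beta$ for all $c\in C_P$. Then $\mu_m(P)\le2\sqrt{\alpha\beta}$.*

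**Proof.** Take the norm whose unit ball is $\mathrm{conv}(Q\cup-Q)$, and scale each inequality so that $\|a_t\|_*=1$. Then
$$1=\max_{z\in Q}|a_t'z|\le\alpha\overline b_t.\tag{4}$$
For $\lambda\in\Lambda^{op}(\pi_c)$, identity (3) at $z=0$ gives $\overline b'\lambda=s_c(p)\le\beta$. Hence $\|\lambda\|_1\le\alpha\beta$, and Lemma 3(ii) applies with $\rho=1$. ■

## 3 Calmness moduli and bounded factorizations

A *factorization of size $m$ and weight $K$* for $P$ is a family of functions $f_1,\dots,f_m:V\to[0,1]$ with the following property: for each $c\in C_P$ there is $w\in\mathbb R^m_+$ such that
$$s_c(v)=\sum_tw_tf_t(v)\quad\text{for all }v\in V,\qquad\text{and}\qquad\sum_tw_t\le K.\tag{5}$$
Let $K_m(P)$ be the infimum of the weights of the factorizations of size at most $m$. Some $s_c$ with $c\in C_P$ takes the value 1 on $V$, so $K_m(P)\ge1$.

**Theorem 2** *For every $P$ and $m$,*
$$\sqrt{K_m(P)}\le\min\{\mu_m^-(P),\mu_m^+(P)\}\qquad\text{and}\qquad\mu_{2m}^-(P)\le2\sqrt{K_m(P)}.$$

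**Proof.** Given a formulation, put $f_t(v):=\sigma_t(z_v)/M_t$, with $f_t:=0$ if $M_t=0$. Given $c\in C_P$, take a least norm $\lambda\in\Lambda^{op}(\pi_c)$ and put $w_t:=\lambda_tM_t$. By (3) and Lemma 2, (5) holds with $K=\min\{\mu^-(\Phi),\mu^+(\Phi)\}^2$. This proves the first inequality.

Conversely, let $f=(f_1,\dots,f_m)$ have weight $K$. Let $E\subset\mathbb R^n\times\mathbb R^m$ be the affine hull of the points $(v,f(v))$, $v\in V$. If $c$ and $w$ are as in (5), then $s_c(x)=w'y$ for all $(x,y)\in E$. It follows that
$$Q:=\{(x,y)\in E\mid 0\le y_t\le1,\ t=1,\dots,m\}$$
projects onto $P$. It also follows that $y$ determines $x$ on $E$.

Make $E$ a vector space by placing the origin at a point $(x^0,y^0)\in Q$, and give it the norm $\|y-y^0\|_\infty$. The $2m$ rows then have dual norm at most 1, and $Q$ lies in the unit ball. By (3), the vector $w$, completed with zeros, is a dual solution of $\pi_c$. Thus $k^-(\pi_c)\le K$, and Lemma 3(i) finishes the proof. ■

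**Remark 2** The square root comes from the scaling in Lemma 3. If $Q$ is required to lie in the unit ball, then $M_t\le2$ whenever $\lambda_t>0$. The same proof then gives $\sup_{c\in C_P}k^-(\pi_c)\ge K_m(P)/2$, a bound for perturbations of the right-hand side alone.

**Theorem 3** *Let $P$ be an affine image of an $N$-dimensional polytope with at most $r$ facets.*

*(i) We have $\mu_r(P)\le2\sqrt N\le2\sqrt{r-1}$. In particular, $\mu_m(P)\le2\sqrt{\dim P}$ when $m$ is the number of facets of $P$.*

*(ii) Let $h\ge1$ be an integer and $q:=\lceil r/h\rceil$. If $m\ge r+q10^h$, then $\mu_m^-(P)\le2\sqrt{2q}$.*

**Proof.** (i) Call the polytope $Q$, regard it as a subset of $\mathbb R^N$, and place the origin at its centroid. The classical centroid inequality (see [17]) states that $-Q\subset NQ$. Since $p\in P$, Lemma 4 applies with $\alpha=N$ and $\beta=1$.

(ii) Start from the formulation in the proof of Lemma 4, and split its inequalities into at most $q$ blocks of at most $h$ elements. For a block $J$, the expression
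$$\|\nu\|_J:=\max_{z\in Q}\sum_{t\in J}|\nu_t|\sigma_t(z)$$
is a norm on $\mathbb R^J$. By the usual volume argument, its unit ball has a $\frac12$-net $\mathcal N$ of at most $5^h$ of its own points. Comparing support functions shows that the ball lies in $2\,\mathrm{conv}\,\mathcal N$.

Let $\mathcal N_J$ consist of the vectors obtained from those of $\mathcal N$ by taking absolute values and replacing any subset of the coordinates with zeros. Then $|\mathcal N_J|\le10^h$. The set $\mathrm{conv}\,\mathcal N_J$ is closed downwards in $\mathbb R^J_+$, so $2\,\mathrm{conv}\,\mathcal N_J$ contains every $\nu\ge0$ with $\|\nu\|_J\le1$.

Add the redundant inequalities
$$\sum_{t\in J}\nu_t\sigma_t(z)\ge0,\qquad\nu\in\mathcal N_J,$$
for all blocks $J$. Their slacks take values in $[0,1]$ on $Q$, and $0\in Q$. Therefore their rows have dual norm at most 1.

Let $c\in C_P$, and let $\lambda$ be a dual solution for the original system. By (3), $\sum_t\lambda_t\sigma_t\le1$ on $Q$, so the restriction of $\lambda$ to each block $J$ lies in $2\,\mathrm{conv}\,\mathcal N_J$. Substituting these convex combinations in (3) gives a dual solution for the enlarged system with $\ell_1$-norm at most $2q$. Apply Lemma 3(i). ■

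Part (ii) has no analogue for the modulus from above.

**Proposition 1** *Let $\Delta_r:=\mathrm{conv}\{e_1,\dots,e_r\}\subset\mathbb R^r$, with $r\ge2$. For every $m\ge r$,*
$$\sqrt{r-1}\le\mu_m^+(\Delta_r)\le\mu_m(\Delta_r)\le2\sqrt{r-1}.$$

**Proof.** The upper bound is Theorem 3(i). Consider any formulation, and take $\lambda^i\in\Lambda^{op}(\pi_{e_i})$ for $i<r$. The objective $c:=\sum_{i<r}e_i$ belongs to $C_{\Delta_r}$ and satisfies $s_c=\sum_{i<r}s_{e_i}$. By (3), $\lambda:=\sum_{i<r}\lambda^i$ belongs to $\Lambda^{op}(\pi_c)$. Lemma 2 now gives
$$r-1=\sum_{i<r}s_{e_i}(e_i)=\sum_{i<r}\sum_t\lambda^i_t\sigma_t(z_{e_i})\le\sum_t\lambda_tM_t\le\mu^+(\Phi)^2.\qquad■$$

## 4 Calmness moduli for the $\ell_1$-ball

In this section $P=B_n:=\{x\in\mathbb R^n\mid\|x\|_1\le1\}$, with $n\ge2$. Thus $V=\{\pm e_1,\dots,\pm e_n\}$ and $C_P=\{c\mid\|c\|_\infty\le\frac12\}$.

For $\xi\in\{-1,1\}^n$, put $V_\xi:=\{\xi_1e_1,\dots,\xi_ne_n\}$. The slack $s_{\xi/2}(x)=(1+\xi'x)/2$ equals 1 on $V_\xi$ and 0 on $V_{-\xi}$. These values form the matrix of the index function of one-way communication complexity [11]. The next lemma is a weighted form of the counting argument for that function.

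**Lemma 5** *Let $\emptyset\ne U\subset V$, let $f_1,\dots,f_m:U\to\mathbb R_+$, and let $h\ge1$ be an integer. There is a function $D:\{-1,1\}^n\to\mathbb R_+$, of mean at most $mh2^{-h}$, with the following property. If $s_{\xi/2}=\sum_tw_tf_t$ on $U$, with $w\ge0$, then*
$$|U\cap V_\xi|-D(\xi)\le h\sum_tw_t\max_Uf_t.$$

**Proof.** Let $Z_t$ be the support of $f_t$. Let $D(\xi)$ be the sum of $|Z_t|$ over the indices with $|Z_t|>h$ and $Z_t\subset V_\xi$. For uniformly random $\xi$, this inclusion has probability at most $2^{-|Z_t|}$. Since $j2^{-j}$ is nonincreasing on the positive integers, the bound on the mean follows.

If $w_t>0$, then $Z_t\subset V_\xi$, because $s_{\xi/2}$ vanishes on the other vertices. Remove from $U\cap V_\xi$ the supports counted in $D(\xi)$, and sum the identity $1=\sum_tw_tf_t(v)$ over the remaining vertices. Only functions whose supports have at most $h$ points contribute. ■

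**Theorem 4** *Let $m\ge2n$ and $\ell:=\log(m/n)$.*

*(i) One has*
$$\max\Big\{1,\frac n{10\ell}\Big\}\le\min\{\mu_m^-(B_n),\mu_m^+(B_n)\}^2\le\mu_m(B_n)^2\le4\Big\lceil\frac n{\lfloor\ell\rfloor}\Big\rceil-2.$$

*(ii) If $\ell\to\infty$ and $\ell=o(n)$, then both $\mu_m^-(B_n)$ and $\mu_m(B_n)$ equal*
$$(2+o(1))\sqrt{\frac n{\log(m/n)}}.$$

**Proof.** (i) Split the coordinates into $q:=\lceil n/\lfloor\ell\rfloor\rceil$ nonempty blocks $J_1,\dots,J_q$ of at most $\lfloor\ell\rfloor$ elements. In the affine space $\{(x,y)\in\mathbb R^n\times\mathbb R^q\mid\sum_jy_j=1\}$, consider the system
$$\sum_{i\in J_j}\xi_ix_i\le y_j,\qquad \xi\in\{-1,1\}^{J_j},\quad j=1,\dots,q.\tag{6}$$
It has at most $n2^\ell=m$ inequalities, and its solution set $Q$ is a polytope projecting onto $B_n$.

Place the origin at $x=0$, $y_j=1/q$. Every slack equals $1/q$ there and is at most 2 on $Q$. This gives $-Q\subset(2q-1)Q$. Moreover, $s_c(0)\le\frac12$ for $c\in C_P$. Lemma 4 yields $\mu_m(B_n)^2\le4q-2$.

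For the lower bound, consider a factorization of weight $K$ and size at most $m$. Put $h:=\lceil2\ell+2\rceil$, so that $4\le h\le5\ell$. Then
$$mh2^{-h}\le m2^{-h/2}\le n/2.$$
Apply Lemma 5 with $U=V$, and choose $\xi$ with $D(\xi)\le n/2$. We get $n/2\le hK$. Hence $K_m(B_n)\ge n/(10\ell)$, and Theorem 2 applies.

(ii) By (i), it is enough to bound $\mu_m^-(B_n)$ from below. Let $\Phi$ have size at most $m$, and let $\mu:=\mu^-(\Phi)$ be finite. Let $H$ consist of two vertices with the largest values of $d_R(z_v)$. Put $U:=V\setminus H$ and $\rho:=\min_{v\in H}d_R(z_v)$, so that $d_R(z_v)\le\rho$ on $U$.

Fix $h$, and apply Lemma 5 to the functions $v\mapsto\sigma_t(z_v)$ on $U$. For uniformly random $\xi$, the three conditions
$$\xi'p\le0,\qquad H\cap V_{-\xi}\ne\emptyset,\qquad D(\xi)\le8mh2^{-h}$$
fail with probabilities at most $\frac12$, $\frac14$ and $\frac18$, respectively. Fix $\xi$ satisfying all three. Let $c:=\xi/2$, and let $\lambda\in\Lambda^{op}(\pi_c)$ have least norm.

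The first condition and (3) give $\overline b'\lambda=s_c(p)\le\frac12$. By the second, $z_v$ is optimal for $\pi_c$ for some $v\in H$, so Lemma 1(ii) gives $\|\lambda\|_1\le\mu-\rho$. By Lemma 1(i), $\sigma_t(z_v)\le\overline b_t+\rho$ whenever $v\in U$ and $\lambda_t>0$. Lemma 5 and the third condition now yield
$$n-2-8mh2^{-h}\le h\sum_t\lambda_t(\overline b_t+\rho)\le h\Big(\frac12+\rho(\mu-\rho)\Big)\le h\Big(\frac12+\frac{\mu^2}4\Big).$$

Take $h:=\lceil\ell+2\log\ell\rceil$. Then $h/\ell\to1$ and $mh2^{-h}\le nh/\ell^2=o(n)$. As $n/\ell\to\infty$, we conclude that $\mu^2\ge(4-o(1))n/\ell$, uniformly in $\Phi$. ■

**Remark 3** With $q=1$, system (6) is the description of $B_n$ by its $2^n$ facets, and it gives modulus at most $\sqrt2$. In contrast, every formulation of polynomial size has modulus $\Omega(\sqrt{n/\log n})$, and a bounded modulus requires $2^{\Omega(n)}$ inequalities. This is akin to the classical fact that $\ell_1^n$ embeds in $\ell_\infty^m$ with bounded distortion only for exponentially large $m$ (see [7]). Here, however, projections and nonsymmetric polyhedra are allowed.

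The ball and the simplex show that Theorem 3 is optimal for every size.

**Corollary 1** *Let $m\ge r\ge4$. Taking suprema over all polytopes $P$ with $\mathrm{xc}(P)\le r$, we have*
$$\sup\mu_m^-(P)\asymp\sqrt{1+\frac r{\log(2m/r)}},\qquad \sup\mu_m^+(P)\asymp\sup\mu_m(P)\asymp\sqrt r.$$

**Proof.** The statements on $\mu_m^+$ and $\mu_m$ follow from Theorem 3(i) and Proposition 1.

For the lower bound on $\sup\mu_m^-$, apply Theorem 4(i) with $n:=\lfloor r/2\rfloor$. Here $\mathrm{xc}(B_n)\le r$, $n\ge r/3$ and $\log(m/n)\le2\log(2m/r)$.

For the upper bound, use Theorem 3(i) if $m<20r$. Otherwise use Theorem 3(ii) with $h:=\lfloor\log_{10}(m/(2r))\rfloor$. In that case $h\asymp\log(2m/r)$, $q\le1+r/h$ and $r+q10^h\le r+m/2\le m$. ■

## 5 Calmness moduli for quadratic 0-1 problems

So far the lower bounds have been at most of the order of $\sqrt{\dim P}$. By Theorem 3(i), this order can always be achieved with enough inequalities. We now show that the number required can be enormous.

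Let $k\ge2$, and let $\mathcal X$ be a family of at least two $k$-element subsets of a finite set $G$. Minimizing a quadratic function over the indicator vectors $1_X$, $X\in\mathcal X$, amounts to linear optimization over
$$P_{\mathcal X}:=\mathrm{conv}\{1_X1_X'\mid X\in\mathcal X\}.$$
We identify the vertices of $P_{\mathcal X}$ with the members of $\mathcal X$.

Following [8], we use the nonnegative functions $(|X\cap B|-1)^2$, for $B\subset G$. In our applications $B$ is much larger than $X$, as in asymmetric set disjointness [13]. We need to bound how much of such a function a single factor can account for, except on a very small set of $B$'s.

Given a family $\mathcal Z$ of $k$-element subsets of $G$, call $B$ *admissible for $\mathcal Z$* if no $X\in\mathcal Z$ has $|X\cap B|=1$. Put
$$y_{\mathcal Z}(B):=\big|\{X\in\mathcal Z\mid X\cap B=\emptyset\}\big|^{1/k}.$$
Below, $\mathrm e$ denotes Euler's number. The second step of the next proof plants a member of the family in a random set, a device also used in proofs of the spread lemma [14].

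**Lemma 6** *If $B$ is a uniformly random subset of $G$, then*
$$\mathbb E\Big[\mathbf 1\{B\text{ is admissible for }\mathcal Z\}\;2^{\,k\,y_{\mathcal Z}(B)/(2\mathrm e)}\Big]\le4^k.$$

**Proof.** *Step 1.* For $W\subset G$, define
$$F(B,W):=\{i\in G\setminus W\mid i\in X\text{ and }X\setminus\{i\}\subset W\setminus B\text{ for some }X\in\mathcal Z\}.$$
An admissible $B$ is disjoint from $F(B,W)$, since otherwise $X\cap B=\{i\}$ for some $X\in\mathcal Z$. The set $F(B,W)$ lies outside $W$ and depends on $B$ only through $B\cap W$. Conditioning on $B\cap W$, we obtain
$$\mathbb E_B\big[\mathbf 1\{B\text{ is admissible}\}\,2^{|F(B,W)|}\big]\le1\quad\text{for every }W.\tag{7}$$

*Step 2.* Fix $B$, and write $y:=y_{\mathcal Z}(B)$. We claim that, for a uniformly random $W\subset G$,
$$\mathbb E_W\,2^{|F(B,W)|}\ge2^{\,ky/(2\mathrm e)-2k}.\tag{8}$$
Averaging (7) over $W$ will then prove the lemma.

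Let $\mathcal Y:=\{X\in\mathcal Z\mid X\cap B=\emptyset\}$. We may assume $\mathcal Y\ne\emptyset$, as (8) is trivial otherwise. Let $\nu(W)$ be the number of members of $\mathcal Y$ contained in $W$, and put
$$\Pi(W):=\{i\in G\mid i\in X\text{ and }X\setminus\{i\}\subset W\text{ for some }X\in\mathcal Y\}.$$
Note that $\Pi(W)\setminus W\subset F(B,W)$.

Choose $X_0$ uniformly in $\mathcal Y$, independently of $W$, and set $\widetilde W:=W\cup X_0$. With respect to the uniform distribution, $\widetilde W$ has density
$$\varphi:=2^k\nu/|\mathcal Y|\le2^k.$$
Relative entropy is nonnegative, so $\mathbb E\log\varphi(\widetilde W)\ge0$. That is,
$$\mathbb E\log\nu(\widetilde W)\ge k\log(y/2).$$
Let $A:=|\Pi(\widetilde W)\cap\widetilde W|$. Every member of $\mathcal Y$ contained in $\widetilde W$ is also contained in $\Pi(\widetilde W)$. Hence $\nu(\widetilde W)\le\binom Ak\le(\mathrm eA/k)^k$, and Jensen's inequality gives
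$$\mathbb EA\ge\frac{ky}{2\mathrm e}.$$

The event $i\in\Pi(\widetilde W)$ depends only on $\widetilde W\setminus\{i\}$. Given $X_0$ and $i\notin X_0$, it is therefore independent of the event $i\in\widetilde W$, which has probability $\frac12$. Since $X_0\subset\Pi(\widetilde W)\cap\widetilde W$, it follows that
$$\mathbb E\,|\Pi(\widetilde W)\setminus\widetilde W|=\mathbb EA-k.$$
Finally, by $\varphi\le2^k$ and Jensen's inequality,
$$\mathbb E\,2^{|\Pi(W)\setminus W|}\ge2^{-k}\,\mathbb E\,2^{|\Pi(\widetilde W)\setminus\widetilde W|}\ge2^{\,\mathbb EA-2k}.$$
This proves (8). ■

**Theorem 5** *Let $\mathcal X$ be a family of at least two $k$-element sets, with $k\ge2$. For every $m$,*
$$\min\{\mu_m^-(P_{\mathcal X}),\mu_m^+(P_{\mathcal X})\}^2\ \ge\ \frac{|\mathcal X|}{k^2}\Big(22+\frac{11\log(m+2)}k\Big)^{-k}.$$

**Proof.** By Theorem 2, it suffices to bound from below the weight $K\ge1$ of a factorization $f_1,\dots,f_m$. Add the function $f_0:=1$, and let $\mathcal Z_t\subset\mathcal X$ be the support of $f_t$. Let $Y(B)$ be the maximum of $y_{\mathcal Z_t}(B)$ over those $t\in\{0,\dots,m\}$ for which $B$ is admissible for $\mathcal Z_t$. If there are none, put $Y(B):=0$.

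We first check that, for every $B\subset G$,
$$\big|\{X\in\mathcal X\mid X\cap B=\emptyset\}\big|\le k^2K\,Y(B)^k.\tag{9}$$
Assume that the left-hand side is positive. The function $\psi(X):=(|X\cap B|-1)^2$ is affine in $1_X1_X'$. Its values lie in $[0,(k-1)^2]$, and its minimum $\gamma$ over $\mathcal X$ is at most 1. Thus $\psi=\gamma+(k-1)^2s_c$ for some $c\in C_{P_{\mathcal X}}$, and consequently
$$\psi=\sum_{t=0}^mw_tf_t,\qquad w\ge0,\qquad\sum_{t=0}^mw_t\le1+(k-1)^2K\le k^2K.$$
If $w_t>0$, then $\psi$ is positive on $\mathcal Z_t$, which means that $B$ is admissible for $\mathcal Z_t$. Summing the identity over the sets $X$ disjoint from $B$, on which $\psi=1$, gives (9).

Now let $B$ be uniformly random, and put $S:=2^{kY(B)/(2\mathrm e)}$. Lemma 6 gives $\mathbb ES\le1+(m+1)4^k$. The function $u\mapsto(\log u)^k$ is concave for $u\ge\mathrm e^{k-1}$, and $1+\mathrm e^{k-1}\le4^k$. Hence
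$$\mathbb E(\log S)^k\le\big(\log(\mathbb ES+\mathrm e^{k-1})\big)^k\le\big(2k+\log(m+2)\big)^k.$$
Taking expectations in (9), we obtain
$$2^{-k}|\mathcal X|\le k^2K\Big(\frac{2\mathrm e}k\Big)^k\big(2k+\log(m+2)\big)^k.$$
Since $8\mathrm e<22$ and $4\mathrm e<11$, the result follows. ■

Let $\mathrm{CL}_{n,k}$ be the polytope $P_{\mathcal X}$ associated with all $k$-element subsets of $\{1,\dots,n\}$. It describes the minimum weight $k$-clique problem. The quadratic assignment polytope $\mathrm{QAP}_n$ corresponds to the $n!$ permutations of $\{1,\dots,n\}$, viewed as $n$-element subsets of $\{1,\dots,n\}^2$.

**Corollary 2** *The following statements hold for each of the three quantities (2).*

*(i) Fix $k\ge3$. If $m\ge\binom nk$ and $\log m=n^{o(1)}$, its value for $\mathrm{CL}_{n,k}$ is $n^{k/2+o(1)}$. If $m$ is the number of facets, its value is at most $2n$.*

*(ii) If $m\ge n!$ and $\log m\le n^{1+o(1)}$, its value for $\mathrm{QAP}_n$ is $(n!)^{1/2+o(1)}$.*

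*(iii) If $n$ is large enough and $m\le2^{n^2/200}$, its value for $\mathrm{QAP}_n$ is at least $2^n$. If $m$ is the number of facets, its value is at most $2n^2$.*

**Proof.** All the upper bounds come from Theorem 3(i), because $\mathrm{xc}(P_{\mathcal X})\le|\mathcal X|$ and $\dim P_{\mathcal X}\le|G|^2$.

In (i) and (ii), the expression in parentheses in Theorem 5 is $n^{o(1)}$. This gives the lower bounds there.

In (iii), that expression is at most $n/17$ for large $n$. Using $n!\ge(n/\mathrm e)^n$, the bound of Theorem 5 is then at least $(17/\mathrm e)^n/n^2$, which eventually exceeds $4^n$. ■

Part (ii) covers $m=(n!)^C$ for every fixed $C\ge1$. Thus no formulation of size polynomial in the number of vertices improves the exponent obtained by simply listing the vertices.

## 6 Conclusions

Table 1 gathers the values of the least calmness moduli obtained above.

**Table 1:** Least calmness moduli with at most $m$ inequalities

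| Polytope | Range of $m$ | From below | From above |
|---|---|---|---|
| Worst case with $\mathrm{xc}(P)\le r$ | $m\ge r\ge4$ | $\asymp\sqrt{1+r/\log(2m/r)}$ | $\asymp\sqrt r$ |
| $B_n$ | $m\ge2n$ | $\asymp\sqrt{1+n/\log(m/n)}$ | same order |
| $\mathrm{CL}_{n,k}$, fixed $k\ge3$ | $\binom nk\le m\le2^{n^{o(1)}}$ | $n^{k/2+o(1)}$ | $n^{k/2+o(1)}$ |
| $\mathrm{QAP}_n$ | $n!\le m\le2^{n^{1+o(1)}}$ | $(n!)^{1/2+o(1)}$ | $(n!)^{1/2+o(1)}$ |

The distinction made in [9] between the two sides persists after optimizing over formulations. By Theorem 3(ii) with $h=r$, sufficiently many redundant inequalities bring the modulus from below down to $2\sqrt2$ for every polytope. By Proposition 1, no number of inequalities lowers the order of the modulus from above for a simplex.

Two points remain open. We have not determined the asymptotic constant of $\mu_m^+(B_n)$. Nor do we know the least size at which $\mathrm{QAP}_n$ admits a modulus polynomial in $n$, such as $2n^2$. For large $n$ it lies between $2^{n^2/200}$ and the number of facets.

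### 6.1 Size and distance to infeasibility

In [9, Section 5.1] the calmness modulus of a given program is compared with Renegar's bound [15]. A comparison of this kind, read in the opposite direction, turns our results into restrictions on the conditioning of all bounded formulations. Let $\delta(\Phi)$ be the $\|\cdot\|_\infty$-distance from $\overline b$ to the set of inconsistent right-hand sides.

**Corollary 3** *Let $\Phi$ be a formulation of $P$ of size at most $m$, with $\|z\|\le\rho$ on $Q$ and $\delta(\Phi)>0$. Then*
$$\frac{\rho}{\delta(\Phi)}\ge\frac{\mu_m(P)^2}4.$$

**Proof.** If $0<\delta<\delta(\Phi)$, some $\widehat z\in Q$ satisfies $\sigma_t(\widehat z)\ge\delta$ for all $t$. Evaluating (3) at $\widehat z$ gives $\delta\|\lambda\|_1\le1$ for all $c\in C_P$ and $\lambda\in\Lambda^{op}(\pi_c)$. Apply Lemma 3(ii) and let $\delta\uparrow\delta(\Phi)$. ■

**Remark 4** For $B_n$, in the range of Theorem 4(ii), this reads $\rho/\delta(\Phi)\ge(1-o(1))\,n/\log(m/n)$. By (4), system (6) achieves $\rho/\delta(\Phi)\le2q-1$, so the bound is sharp up to a factor $2+o(1)$. For $\mathrm{QAP}_n$ with large $n$, every bounded formulation of size at most $2^{n^2/200}$ lies within distance $4^{1-n}\rho$ of infeasibility.
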